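# From trees, grids and hypercubes to all median graphs: sub-quadratic shortest-path masking with arbitrary functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2022) asked for which graphs $G$ and functions $f$ the mask $[f(\mathrm{dist}_G(u,v))]$ can be multiplied by a vector in sub-quadratic time. They handled every $f$ on grids, hypercubes and trees, all of which are median graphs. We prove that every $f$ is tractable on every median graph. On $L$ vertices the exact product takes expected time $O(L^{4/3+\varepsilon})$, and $L(\log L)^{O(D)}$ if the largest hypercube in the graph has dimension $D$. Both bounds include preprocessing. With real weights, $f$ admits a truly sub-quadratic algorithm on all median graphs if and only if it admits one on stars.

## 1. Introduction & Related Work

Masks supply attention with the geometry of its input. Choromanski et al. (2022), extending Luo et al. (2021), showed that low-rank attention remains scalable under any mask with a fast matrix-vector product. They called $(G,f)$ *tractable* if
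$$\mathbf M(G,f)=[f(\mathrm{dist}_G(u,v))]_{u,v\in V}$$
has a sub-quadratic product, and left the description of such pairs open. Their algorithms for arbitrary $f$ use translation invariance on grids and hypercubes, and separators on trees. The separator method was later extended to bounded connected treewidth and to weighted trees (Choromanski et al., 2023; 2024; Roy et al., 2026).

Grids, hypercubes and trees share a metric property: any three vertices have exactly one *median*, a vertex lying on a shortest path between each two of them. Connected graphs with this property are *median graphs*. They are the retracts of hypercubes (Bandelt, 1984). They include products of trees, simply connected polyominoes, Hasse diagrams of distributive lattices and the median networks of phylogenetics. We ask:

*Are unique medians enough to make every shortest-path mask tractable?*

The existing methods do not answer this, even without 3-cubes. The cliques of any triangle-free graph $\Gamma$ form a median graph that contains a subdivision of $\Gamma$. So there may be neither symmetries nor sublinear separators. Range searching (Cabello & Knauer, 2009; Ducoffe, 2020) applies to isometric subgraphs of products of a few trees, but this example needs as many trees as $\Gamma$ needs colours (Bandelt & van de Vel, 1989).

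On median graphs, fast algorithms are known for the Wiener index (Bénéteau et al., 2022) and for eccentricities (Bergé et al., 2025). For arbitrary $f$, the best earlier bound we know is $O(L^2)$, through the distance matrix.

We prove the following.

1. Every unweighted median graph is tractable for every $f$, in expected time $O(L^{4/3+\varepsilon})$ (Theorem 3.1).
2. In every fixed dimension the expected time is $L\,\mathrm{polylog}(L)$ (Theorem 3.2).
3. Truly sub-quadratic algorithms for weighted stars extend to all weighted median graphs (Theorem 4.1).

We do not describe all tractable pairs, and we do not know whether $4/3$ is optimal (Sec. 5). Full proofs are in the Appendix.

## 2. Preliminaries

Throughout, $G=(V,E)$ is a median graph with $L\ge2$ vertices, given by adjacency lists. Arithmetic operations have unit cost, $\varepsilon>0$ is any fixed constant, and $\tilde O$ hides powers of $\log L$. Our randomized algorithms always return the exact answer. For unweighted graphs, $f$ is a table of $L$ values, extended by zero.

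Facts (F1)–(F3) are classical (Barthélemy & Constantin, 1993; Bandelt & Chepoi, 2008). A nonempty set is *convex* if it contains all shortest paths between its vertices.

**(F1) Hyperplanes.** Declaring opposite edges of each 4-cycle equivalent partitions $E$ into *hyperplanes*. Deleting a hyperplane leaves two convex components, its *halfspaces*. Its edges define an isomorphism between two convex sets, the *boundaries* of the halfspaces. A path is shortest exactly when it uses no hyperplane twice.

A hyperplane *cuts* a set if both halfspaces meet it. A convex set induces a median graph whose hyperplanes are those that cut it. Pairwise intersecting convex sets have a common vertex.

**(F2) Gates.** If $C$ is convex, each vertex $u$ has a unique nearest vertex $\pi_Cu$ in $C$, its *gate*. For all $c\in C$,
$$\mathrm{dist}(u,c)=\mathrm{dist}(u,\pi_Cu)+\mathrm{dist}(\pi_Cu,c).$$
No hyperplane that cuts $C$ separates $u$ from $\pi_Cu$.

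**(F3) Vertices as sets.** Fix a root and identify each vertex with the set of hyperplanes separating it from the root. Then $\mathrm{dist}(u,v)=|u\triangle v|$. Write $g\le h$ if every vertex containing $h$ contains $g$. This is a partial order. Every vertex is a down-set, and every down-set contained in a vertex is a vertex.

**(F4) Algorithms** (Bénéteau et al., 2022). Given nonnegative vertex weights, $O(|E|)$ time suffices to find the hyperplanes, the weights of all halfspaces, and a vertex lying in every halfspace that has more than half of the total weight.

The *dimension* $D\le\log_2L$ of $G$ is the largest dimension of a hypercube subgraph. Write ${\downarrow}S$, ${\uparrow}S$ and $\max S$ for the down-closure, up-closure and maximal elements of $S$.

If an antichain $\sigma$ lies in a vertex, the vertices ${\downarrow}\sigma\setminus S$ with $S\subseteq\sigma$ form a hypercube, so $|\sigma|\le D$. The edges going down from $u$ correspond to $\max u$, so $|E|\le DL$. The vertex ${\downarrow}h$ is the nearest one to the root that contains $h$, and sorting by $|{\downarrow}h|$ gives a linear extension of the order.

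Two hyperplanes *cross* if all four intersections of their halfspaces are nonempty. A pairwise crossing family is an antichain and, by (F1), lies in a vertex. It therefore equals $\max w$ for some vertex $w$. Hence:

**(F5)** There are at most $L$ pairwise crossing families, each of size at most $D$.

A *weighted* median graph gives all edges of each hyperplane a common positive length. This includes all weighted trees. The weights change neither shortest paths nor gates.

## 3. Unique medians suffice

**Theorem 3.1 (all median graphs).** For every unweighted median graph $G$, every $f$ and every $\mathbf x\in\mathbb R^L$, the product $\mathbf M(G,f)\mathbf x$ can be computed in expected time $O(L^{4/3+\varepsilon})$.

**Theorem 3.2 (bounded dimension).** The same product can be computed in expected time $L(\log L)^{O(D)}$.

The second bound is $L^{1+o(1)}$ whenever $D=o(\log L/\log\log L)$.

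By the Tractable Mask Lemma of Choromanski et al. (2022), a product in time $T$ gives masked low-rank attention in time $O((T+L)md)$, for $m$ features and values in $\mathbb R^d$. Thus:

**Corollary 3.3.** Low-rank attention with any shortest-path mask on an unweighted median graph takes expected time $md\cdot\min\{O(L^{4/3+\varepsilon}),\,L(\log L)^{O(D)}\}$.

### 3.1 Exponential masks in two sweeps

**Lemma 3.4.** Assign to each hyperplane $h$ an element $q_h$ of a commutative ring. The matrix $[\prod_{h\in u\triangle v}q_h]_{u,v}$ can be applied to a vector with $O(|E|)$ ring operations.

This covers $f(z)=e^{az+b}$ on weighted median graphs. The lemma combines two known ideas: the factorization of exponential kernels on cube complexes (Guentner & Higson, 2010) and the edge-by-edge zeta transform (Kaski et al., 2016).

**Corollary 3.5.** In an unweighted median graph, the sums $\sum_{v:\,\mathrm{dist}(u,v)=i}x_v$ for all $u$ and all $i\le\Delta$ can be computed in time $\tilde O(L\Delta)$, for any $\Delta\ge1$.

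### 3.2 Reducing to cores of small diameter

The diameter may be linear in $L$. We therefore move most of each distance into terms that depend on one endpoint only.

**Definition 3.6 (blocks).** A *block* consists of a convex set $C$, its *core*, and sets $A,B\subseteq V$ of row and column *tokens*. Each token has a location in $C$ and a nonnegative offset. The block represents the matrix with entries
$$f\big(\mathrm{off}(u)+\mathrm{dist}(\mathrm{loc}(u),\mathrm{loc}(v))+\mathrm{off}(v)\big)$$
on $A\times B$ and zeros elsewhere. Its *size* is $|A|+|B|$.

A block is *grounded* if every core vertex carries a row token and a column token. For unweighted $G$ we also require the row offsets at each core vertex to form an interval of integers, with the same starting point at all core vertices, and likewise for columns.

The whole mask is a grounded block with $C=A=B=V$ and zero offsets.

**Lemma 3.7 (Core Lemma).** For unweighted $G$, one can write $\mathbf M(G,f)$ as a signed sum of grounded blocks of total size $\tilde O(L^{1+\varepsilon})$ whose cores have diameter $\tilde O(L^{\varepsilon})$. The decomposition does not depend on $f$ and is found in expected time $\tilde O(L^{1+\varepsilon})$.

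*Sketch of the proof:* A sparse random set of hyperplanes separates all distant pairs. By (F5) it contains only constant-size crossing families, whatever $D$ is. We eliminate these hyperplanes recursively. A balanced one is removed by splitting along it. If all are unbalanced, a telescoping sum reduces the block to much smaller ones and one finished block. The distinction between balanced and unbalanced hyperplanes, and the slicing of the graph around a median vertex, are borrowed from Bergé et al. (2025).

**Lemma 3.8.** For unweighted $G$, a grounded block of size $n$ whose core has diameter at most $\Delta$, where $\Delta\ge1$, can be applied to a vector in time $\tilde O(n^{4/3+\varepsilon}\Delta^2)$.

This uses the recent result that a $K\times K$ matrix can be multiplied by a $K\times\lceil\sqrt K\rceil$ matrix in $O(K^{2+\varepsilon})$ operations (Uznański, 2026; Amanov et al., 2026, Theorem 1.2). With schoolbook multiplication, the same proof gives Lemma 3.8 and Theorem 3.1 with $3/2$ in place of $4/3$.

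> **Algorithm 1: Mask-vector product on a median graph**
>
> **Input:** $G$, $f$, $\mathbf x$. **Output:** $\mathbf M(G,f)\mathbf x$.
> 1. Mark each hyperplane independently with probability $L^{-\varepsilon}$.
> 2. Decompose the mask into blocks whose cores no marked hyperplane cuts.
> 3. In each block, process the offsets by FFT. Process the core by Corollary 3.5 for short offset intervals, and by matrix multiplication for long ones.
> 4. Return the signed sum of the results.

### 3.3 Range searching without coordinates

Call a rectangle $A\times B\subseteq V\times V$ *additive* if $\mathrm{dist}(u,v)=a(u)+b(v)$ on it, for some functions $a,b\ge0$.

**Lemma 3.9 (Rectangle Lemma).** A weighted median graph can be preprocessed in expected time $\tilde O(L)$ so that the following holds. For any $A,B\subseteq V$, a partition of $A\times B$ into additive rectangles $A_i\times B_i$, with their functions $a,b$, can be found in time $(|A|+|B|)(\log L)^{O(D)}$. The same bound holds for $\sum_i(|A_i|+|B_i|)$.

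The recursion resembles a range tree, with the width of a partial order replacing the number of coordinates.

This alone does not give Theorem 3.2. An FFT on a rectangle pays for the range of $a$ and $b$, which may far exceed the number of rows and columns. For distances of order $R$, we first reroute one side through $\tilde O(L/R)$ vertices, each of which can pay for FFTs of length $O(R)$.

## 4. Masking with weighted median graphs

The mask of a weighted star contains an arbitrary matrix $[f(a_i+b_j)]$ with $a_i,b_j\ge0$, the centre representing the value $0$. Fast multiplication by these matrices is therefore necessary. We show that it is also sufficient.

Following Choromanski et al. (2024), call $f$ *cordial* if such $s\times t$ matrices can be applied in time $(s+t)\,\mathrm{polylog}(s+t)$. They show that rational functions are cordial.

**Theorem 4.1 (stars decide tractability).** Let $0<\delta\le1$. Suppose that every $n\times n$ matrix $[f(a_i+b_j)]$ with $a_i,b_j\ge0$ can be applied in time $O(n^{2-\delta})$. Then $\mathbf M(G,f)$ can be applied in time $O(L^{2-\delta/2+\varepsilon})$ on every weighted median graph. For cordial $f$, both $O(L^{3/2+\varepsilon})$ time and $L(\log L)^{O(D)}$ expected time are achievable.

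The reduction is deterministic and uses a second decomposition.

**Lemma 4.2.** For weighted $G$, in time $O(L^{3/2+\varepsilon})$ one can write $\mathbf M(G,f)$ as a signed sum of blocks with one-vertex cores such that
$$\sum(|A|+|B|)=O(L^{3/2+\varepsilon}),\qquad\sum|A||B|=\tilde O(L^2).$$

## 5. Additional results & some open questions

**Corollary 5.1.** For given $\mathbf x,\mathbf y$, the gradient of $\mathbf y^\top\mathbf M(G,f)\mathbf x$ with respect to the table $f$ can be computed within the bounds of Theorems 3.1 and 3.2. In particular, so can the number of vertex pairs at every distance.

The exponent $4/3$ already arises on a hypercube with paths attached.

**Lemma 5.2.** Let $S\subseteq\{0,1\}^k$ and $g:\{0,\dots,k\}\to\mathbb R$. Multiplying $[g(\|z-z'\|_1)]_{z,z'\in S}$ by $t$ vectors reduces to one mask-vector product on an unweighted median graph with $2^k+(k+1)t|S|$ vertices.

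Take $|S|=2^{2k/3}$ and $t=2^{k/3}$. Repeated Walsh–Hadamard transforms and dense matrix multiplication then both cost $2^{4k/3+o(k)}$. Any smaller exponent in Theorem 3.1 would beat both. This is not a lower bound, and we leave two questions:

*Is every $f$ tractable in time $L^{1+o(1)}$ on all median graphs? Does tractability extend from retracts of hypercubes to all their isometric subgraphs?*

## 6. Conclusion

The tractability of trees, grids and hypercubes follows from one metric axiom, and needs neither symmetry nor small separators. On unweighted median graphs the masking function is unrestricted. On weighted ones, the only obstruction to truly sub-quadratic time is already present on stars.

## A. Appendix

We assume throughout that $L$ exceeds a constant depending on $\varepsilon$.

### A.1 Proof of Lemma 3.4 and Corollary 3.5

Let $\mathbf Z_{w,u}=\prod_{h\in u\setminus w}q_h$ if $w\subseteq u$, and $0$ otherwise. Let $\boldsymbol\Lambda$ be diagonal with $\Lambda_w=\prod_{h\in\max w}(1-q_h^2)$. With $z=u\cap v$,
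$$(\mathbf Z^\top\boldsymbol\Lambda\mathbf Z)_{u,v}=\prod_{h\in u\triangle v}q_h\cdot\sum_{w\in V,\ w\subseteq z}\Lambda_w\prod_{h\in z\setminus w}q_h^2 .$$
The last sum equals $1$. To see this, expand $1=\prod_{h\in z}\big((1-q_h^2)+q_h^2\big)$ over the sets $S\subseteq z$ on which the first summand is chosen. Group the terms by $w={\downarrow}S$. The sets in the group of $w$ are those with $\max w\subseteq S\subseteq w$, and together they contribute $\Lambda_w\prod_{h\in z\setminus w}q_h^2$.

To apply $\mathbf Z$, take the hyperplanes in decreasing order of a linear extension. For each edge $\{w,w\cup\{h\}\}$ of the current hyperplane $h$, update $x_w\leftarrow x_w+q_hx_{w\cup\{h\}}$.

The value at $u$ can reach $w\subseteq u$ only by deleting the elements of $u\setminus w$ in decreasing order. Every intermediate set is a down-set contained in $u$, hence a vertex. So exactly one route exists, and it has the correct weight. Transposing the updates and reversing their order applies $\mathbf Z^\top$. Applying $\boldsymbol\Lambda$ takes $\sum_w|\max w|=|E|$ multiplications.

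For the corollary, take all $q_h=q$ in $\mathbb R[q]/(q^{\Delta+1})$. Addition, and multiplication by $q$ or $1-q^2$, cost $O(\Delta)$. The required sums are the coefficients of the outputs. ∎

### A.2 Three identities for blocks

For convex $C$ put
$$\mathrm{dist}^C(u,v)=\mathrm{dist}(u,\pi_Cu)+\mathrm{dist}(\pi_Cu,\pi_Cv)+\mathrm{dist}(\pi_Cv,v).$$
By (F2) and the triangle inequality,
$$\mathrm{dist}^C(u,v)=\mathrm{dist}(u,v)\quad\text{if some shortest path from $u$ to $v$ meets $C$.}\tag{1}$$

Let $\mathcal B$ be a block with core $C$, and let $X,Y,C'\subseteq C$ be convex. Define the block $\mathcal B[X,Y;C']$ with core $C'$ as follows. Keep the row tokens located in $X$ and the column tokens located in $Y$. Move each to the gate of its location in $C'$, and add the distance travelled to its offset. On the retained entries this replaces $\mathrm{dist}$ by $\mathrm{dist}^{C'}$.

**Splitting.** Let a hyperplane divide $C$ into halfspaces $H,H'$, and let $\partial H$ be the boundary of $H$ in $C$. By (1),
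$$\mathcal B=\mathcal B[H,C;H]+\mathcal B[H',C;H'],\tag{2}$$
$$\mathcal B=\mathcal B[H,H;H]+\mathcal B[H',H';H']+\mathcal B[H,H';\partial H]+\mathcal B[H',H;\partial H].\tag{3}$$
We call the last two blocks in (3) *mixed*.

**Peeling.** Suppose some hyperplanes are marked, and no $k+1$ marked ones cross pairwise. Fix $o\in C$. Let $C^*$ be the component of $o$ in $C$ after the marked edges are deleted. Let $h_1,\dots,h_t$ be the hyperplanes of the edges of $C$ that leave $C^*$, and let $H_j$ be the halfspace of $h_j$ in $C$ that avoids $o$. Put
$$C_j=C\setminus(H_1\cup\dots\cup H_j),\qquad S_j=H_j\cap C_{j-1}.$$

A shortest path from $o$ to a vertex outside $C^*$ uses some $h_j$, so $C_t=C^*$. Each $H_j$ contains a neighbour of $C^*$ that lies in no other $H_i$. This has two consequences.

First, if $H_i$ meets $H_j$ with $i\ne j$, then $h_i$ and $h_j$ cross. So **each vertex lies in at most $k$ of the sets $H_j$.**

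Second, $h_j$ cuts the convex set $C_{j-1}$ into $S_j$ and $C_j$. Let $T_j\subseteq C_j$ be the boundary of $C_j$ in $C_{j-1}$. We claim that
$$\mathcal B=\mathcal B[C,C;C^*]+\sum_{j=1}^t\Big(\mathcal B[H_j,H_j;S_j]-\mathcal B[H_j,H_j;T_j]\Big).\tag{4}$$

By telescoping, it suffices to show that the $j$th summand equals $\mathcal B[C,C;C_{j-1}]-\mathcal B[C,C;C_j]$. Take locations $u,v$ with gates $u',v'$ in $C_{j-1}$. By (F2), $u'\in S_j$ exactly when $u\in H_j$, and likewise for $v$. Also by (F2),
$$\mathrm{dist}^{C_j}(u,v)=\mathrm{dist}(u,u')+\mathrm{dist}^{C_j}(u',v')+\mathrm{dist}(v',v).$$

If $u$ or $v$ is outside $H_j$, then $u'$ or $v'$ is in $C_j$. By (1), $\mathrm{dist}^{C_j}(u,v)=\mathrm{dist}^{C_{j-1}}(u,v)$, and the entries cancel.

If both are in $H_j$, their gates in $C_{j-1}$ lie in $S_j$ and their gates in $C_j$ lie in $T_j$. For this pair, $\mathrm{dist}^{C_{j-1}}=\mathrm{dist}^{S_j}$ and $\mathrm{dist}^{C_j}=\mathrm{dist}^{T_j}$. This proves (4).

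Call the blocks on the right of (2), (3) or (4) the *children* of $\mathcal B$.

**Lemma A.1.** The children of a grounded block are grounded. They can be constructed in time $\tilde O(N)$, where $N$ is the total size of the block and its children.

*Proof.* We treat the rows of a child $\mathcal B[X,Y;C']$; columns are symmetric.

Suppose first that $C'\subseteq X$. Every vertex of $C'$ keeps its tokens. In the unweighted case let $\alpha$ be the common smallest offset. A token at $w$ with offset $\alpha+i$ moves to $z=\pi_{C'}w$ with offset $\alpha+i+\mathrm{dist}(w,z)$. Each vertex of a shortest path from $w$ to $z$ lies in $X$, has gate $z$, and carries a token of offset $\alpha$. These tokens and those at $w$ supply all smaller offsets at $z$, down to $\alpha$.

In every other case, one hyperplane separates $C'$ from $X$ and matches $C'$ to a convex set $C''\subseteq X$. Moving to $C'$ then amounts to moving to $C''$ and taking the matching edge. This raises all offsets by the same amount, so the first case applies.

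For the time bound, a convex set of $s$ vertices spans $O(s\log s)$ edges, and each vertex of a halfspace has at most one edge leaving it. So breadth-first search lists a halfspace $X$, and finds the gates of its vertices, in time $\tilde O(|X|)$. Each vertex carries a token, so this is within the bound. The sets $S_j$ are obtained by recording the first $H_j$ containing each vertex, and $T_j$ by following the edges of $h_j$ from $S_j$. ∎

### A.3 Proof of Lemma 3.7

Mark each hyperplane independently with probability $p=L^{-\varepsilon}$. Put $k=\lceil2/\varepsilon\rceil$ and $\Delta=3L^\varepsilon\ln L$.

By (F5), some $k+1$ marked hyperplanes cross pairwise with probability at most $Lp^{k+1}\le1/L$. Some two vertices at distance at least $\Delta$ are separated by no marked hyperplane with probability at most $L^2e^{-p\Delta}=1/L$. Assume that neither event occurs.

Let $\beta=L^{-\varepsilon/(k+1)}\le1/2$. Starting from the whole mask, process a block of size $n$ as follows.

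1. If no marked hyperplane cuts its core, output it. The core has diameter less than $\Delta$.
2. If a marked hyperplane has at least $\beta n$ tokens located on each side, apply (3) and recurse.
3. Otherwise choose $o$ by (F4), weighting the core vertices by their numbers of tokens. Apply (4) and recurse.

In step 3, each $H_j$ carries fewer than $\beta n$ tokens, and the child with core $C^*$ is output at once.

Consider a path in the recursion tree. Sizes never increase along it, and cores only shrink. It contains $O(\log L/\log\beta^{-1})=O(1)$ peeling steps. It contains $O(\beta^{-1}\log L)$ steps to unmixed children of (3), since each multiplies the size by at most $1-\beta$.

It contains at most $k$ steps to mixed children. Indeed, a hyperplane that cuts $\partial H$ also cuts the matched boundary $\partial H'$, so it crosses the splitting hyperplane. The marked hyperplanes used in these steps therefore cross pairwise. The depth is thus at most some $\tau=O(\beta^{-1}\log L)$.

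Fix a token. Under (3) it enters one unmixed and one mixed child. Under (4) it enters at most $2k+1$ children. A block containing it is determined by its depth, the positions of its mixed steps, and the choices at its peeling steps. The token therefore occurs in at most
$$(\tau+1)^{k+1}(2k+1)^{O(1)}=\tilde O(L^\varepsilon)$$
blocks. The total size of all blocks is $\tilde O(L^{1+\varepsilon})$. By (F4) and Lemma A.1, so is the time.

We restart if this time bound is exceeded, or if a breadth-first search in some output core has depth greater than $\Delta$. An accepted run has core diameters at most $2\Delta$, and the expected number of runs is $O(1)$. Identities (3) and (4) hold for every marking, so the decomposition is always exact. ∎

### A.4 Proof of Lemma 3.8 and Theorem 3.1

Absorb the smallest row and column offsets into a shift of $f$. Add together the inputs of column tokens with equal location and offset. We must then compute
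$$y(z,a)=\sum_{z'\in C}\ \sum_{0\le b<\ell'(z')}f\big(a+\mathrm{dist}(z,z')+b\big)\,x(z',b),\qquad z\in C,\ 0\le a<\ell(z).$$
Since the block is grounded, each of $|C|$, $\sum_z\ell(z)$ and $\sum_{z'}\ell'(z')$ is at most $n$.

Round all $\ell(z)$ and $\ell'(z')$ up to powers of two, padding the inputs with zeros. Treat separately each of the $O(\log^2n)$ pairs $(r,s)$ of rounded values. At most $2n/r$ row locations and $2n/s$ column locations take part. For $0\le i\le\Delta$, let $\mathbf E_i$ be the 0/1 matrix indicating which pairs of them are at distance $i$.

*Case $r\le s$.* For each $z'$ compute by FFT
$$g(z',j)=\sum_bf(j+b)\,x(z',b),\qquad0\le j<r+\Delta.$$
The contribution to $y(\cdot,a)$ is $\sum_i\mathbf E_i\,g(\cdot,a+i)$.

*Case $r>s$.* First compute $g(\cdot,j)=\sum_{i+b=j}\mathbf E_i\,x(\cdot,b)$ for $0\le j<s+\Delta$. For each $z$, the contributions $\sum_jf(a+j)\,g(z,j)$ to $y(z,a)$ are then found by FFT.

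In both cases the FFTs and additions cost $\tilde O(n\Delta)$. It remains to multiply each $\mathbf E_i$ by $t=\min(r,s)$ vectors. Its dimensions are at most $K=\lceil2n/t\rceil$.

If $t\le n^{1/3}$, apply Corollary 3.5 on the core for each $i$ and each vector. This costs $\tilde O(nt\Delta^2)=\tilde O(n^{4/3}\Delta^2)$.

If $t>n^{1/3}$, then $K=O(n^{2/3})$. Root the core and list each of its vertices as a set of at most $\Delta$ hyperplanes. All the $\mathbf E_i$ can then be written down in time $\tilde O((n+K^2)\Delta)$. Multiply each by groups of $\lceil\sqrt K\rceil$ vectors. The cost for each $i$ is
$$O\big((1+t/\sqrt K)K^{2+\varepsilon}\big)=O\big((K^2+n\sqrt K)K^\varepsilon\big)=O(n^{4/3+\varepsilon}).$$
This proves Lemma 3.8.

Every block of Lemma 3.7 has size at most $2L$. Applying all of them therefore costs $\tilde O(L^{1+\varepsilon}\cdot L^{1/3+\varepsilon}\cdot L^{2\varepsilon})$. Rescaling $\varepsilon$ proves Theorem 3.1. ∎

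### A.5 Proof of Lemma 3.9

Fix a root and a linear extension of the order on hyperplanes.

**The partition.** Call a hyperplane *active* in $A\times B$ if it cuts both $A$ and $B$. An inactive hyperplane stays inactive in sub-rectangles.

If none is active, the contribution of each hyperplane to $\mathrm{dist}(u,v)$ depends on $u$ alone or on $v$ alone, so the rectangle is additive. Explicitly, take any $v_0\in B$ and a nearest vertex $u_0\in A$ to it, and set
$$a(u)=\mathrm{dist}(u,v_0)-\mathrm{dist}(u_0,v_0),\qquad b(v)=\mathrm{dist}(u_0,v).$$

The *width* of a side is the largest size of an antichain of active hyperplanes contained in one of its vertices. The *potential* of the rectangle is the sum of its two widths. It is at most $2D$, does not increase in sub-rectangles, and vanishes exactly when no hyperplane is active.

We use the following criterion. *A sub-rectangle has smaller potential if every vertex $u$ on one of its sides contains a hyperplane $p(u)$, active in the parent, such that no hyperplane $g$ with $g\le p(u)$ or $g\ge p(u)$ remains active.* Indeed, $p(u)$ then extends every antichain in $u$ that remains active.

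Suppose that some hyperplane is active. Regard the members of $A$ and of $B$ as $n=|A|+|B|$ separate tokens. List the active hyperplanes in the order of the linear extension, and encode each token by its 0/1 membership word. Let $s$ be the longest prefix shared by more than $n/2$ tokens. Let $T$ be the set of these tokens and $O$ the set of the others.

If $s$ is not a whole word, let $h$ be the next active hyperplane. Split $T$ into $T_1$, whose tokens contain $h$, and $T_0$, whose tokens do not. Each has at most $n/2$ tokens.

Let $c$ be the set of hyperplanes at which $s$ has a 1, and let $p_1,\dots,p_t$ be its maximal elements. Then $t\le D$. For $j\ge1$, let $O_j$ consist of the tokens of $O$ whose first missing element among $p_1,\dots,p_t$ is $p_j$. Let $O_0$ consist of those that contain all of them.

Write $\langle X,Y\rangle=(A\cap X)\times(B\cap Y)$. Partition $A\times B$ into the following rectangles, discard the empty ones, and recurse.

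- $\langle O,O\rangle$, $\langle T_0,T_0\rangle$ and $\langle T_1,T_1\rangle$. Each has at most $n/2$ tokens.
- $\langle T_1,T_0\rangle$ and $\langle T_0,T_1\rangle$. Every $g\le h$ is in all tokens of $T_1$, and every $g\ge h$ is absent from $T_0$. The criterion applies on the side $T_1$ with $p(u)=h$.
- $\langle T,O_j\rangle$ and $\langle O_j,T\rangle$ for $j\ge1$. In the same way, the criterion applies on the side $T$ with $p(u)=p_j$.
- $\langle O_0,T\rangle$ and $\langle T,O_0\rangle$. A token $u\in O_0$ contains $c$ but does not have prefix $s$. So it contains some $p(u)$ at which $s$ has a 0. Every $g\ge p(u)$ is absent from $T$. Every active $g<p(u)$ occurs within the prefix, so it does not cut $T$. The criterion applies on the side $O_0$.

If $s$ is a whole word, the four rectangles formed from $T_0,T_1$ are replaced by $\langle T,T\rangle$, which has potential $0$.

Each token enters at most one child of the first kind, and at most $D+2$ further children, all of smaller potential. There are at most $\log_2L$ consecutive halvings. By induction on the potential, a token occurs in at most
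$$\big((D+3)\log_2(4L)\big)^{2D}=(\log L)^{O(D)}$$
rectangles of the recursion. It remains to perform one step in time $\tilde O(n)$.

**Preprocessing.** We partition the hyperplanes into chains so that each vertex meets only $\mathrm{polylog}(L)$ chains. The argument adapts the least-element lists of Cohen (1997).

Order $V$ at random, and let the *owner* of $h$ be the first vertex that contains it. One pass from the top of $G$ downwards finds, for every vertex $w$, the first vertex containing $w$. Taking $w={\downarrow}h$ gives all owners.

By Dilworth's theorem, a vertex is a union of at most $D$ chains. Along a chain, the sets $\{v:h\in v\}$ are nested. The owners are therefore among the prefix minima of a random permutation. Their number is bounded by a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1L$. By Chernoff and union bounds, with probability at least $1/2$ the hyperplanes of every vertex have $O(D\log L)$ owners.

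The hyperplanes with a given owner form a group with no antichain larger than $D$. If $g\le h\le g'$ and $g,g'$ are in a group, so is $h$. Thus every chain of the group extends to a path of the Hasse diagram inside the group. That diagram is available, since the lower covers of $h$ are the at most $D$ elements of $\max({\downarrow}h\setminus\{h\})$.

In each group, repeatedly find by dynamic programming a path with the most unassigned elements, and make those elements a new chain. Each round assigns at least a $1/D$ fraction of the remaining elements, so $O(D\log L)$ rounds suffice.

Every vertex now meets $O(D^2\log^2L)$ chains, each in an initial segment. Its *label* lists these chains and the lengths of the segments. It is obtained from the label of a lower neighbour by changing one entry. We restart if a label is too long. The expected time is $\tilde O(L)$.

Labels give the following in time $\tilde O(1)$: membership of a hyperplane in a vertex, the test $g\le h$ (that is, $g\in{\downarrow}h$), and distances (using prefix sums of weights along chains).

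**One step.** Only chains occurring in the $n$ labels contain active hyperplanes. In each chain these form an interval, determined by the smallest and largest segment lengths on $A$ and on $B$. So the first position at which two words differ is found from their labels in time $\tilde O(1)$.

Sort the words. Then $s$ is the longest common prefix of two words that are $\lfloor n/2\rfloor$ places apart, and we represent it by one token and an endpoint in the linear extension. The set $c$ meets only the chains of that token. Binary search gives its top element in each, and pairwise order tests give $p_1,\dots,p_t$. Each token is then classified in time $\tilde O(1)$. ∎

### A.6 Proof of Theorem 3.2

Let $R_0$ be the least power of two that is at least $32\log_2L$. Corollary 3.5 handles the distances below $R_0$. By linearity, at the cost of a factor $O(\log L)$, we may assume that $f$ is supported on $[R,2R)$ for a power of two $R\ge R_0$.

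**Terminals.** Mark each hyperplane with probability $p=24\ln L/R$. Call the lower endpoints of marked edges *terminals*. For a vertex $u$, let $\sigma(u)$ be the set of maximal elements among its marked hyperplanes, and put $u^\circ={\downarrow}\sigma(u)$. No marked hyperplane separates the vertices $u$ and $u^\circ$.

By the union bound of A.3 and Markov's inequality, with probability at least $1/2$ we have $|u\setminus u^\circ|<R/8$ for all $u$, and there are at most $4p|E|=\tilde O(L/R)$ terminals. Resample until both conditions hold.

For $S\subseteq\sigma(u)$ put $u_S=u\setminus{\uparrow}S$. This is a vertex containing $u^\circ\setminus S$, so
$$|u\setminus u_S|<R/8+D<R/4.$$
If $h\in S$, then $u_S\cup\{h\}$ is a down-set contained in $u$, because $S$ is an antichain. Hence $u_S$ is a terminal whenever $S\ne\emptyset$.

All the $\sigma(u)$, $u^\circ$ and $u_S$ are computed in time $\tilde O(2^DL)$, in order of increasing $|u|$:

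- If every element of $\max u$ is marked, then $\sigma(u)=\max u$, $u^\circ=u$ and $u_S=u\setminus S$.
- Otherwise take an unmarked $g\in\max u$ and put $w=u\setminus\{g\}$. Then $\sigma(u)=\sigma(w)$ and $u^\circ=w^\circ$. Moreover $u_S=w_S$ if $g\in{\uparrow}S$, and $u_S=w_S\cup\{g\}$ if not.

**Rerouting.** We claim that whenever $|v|<|u|+R/4$,
$$f(\mathrm{dist}(u,v))=\sum_{\emptyset\ne S\subseteq\sigma(u)}(-1)^{|S|+1}f\big(|u\setminus u_S|+\mathrm{dist}(u_S,v)\big).\tag{5}$$
Put $e_S=|u\setminus u_S|+\mathrm{dist}(u_S,v)=|u|+|v|-2|u_S\cap v|$. Since $e_\emptyset=\mathrm{dist}(u,v)$, we must show that $\sum_{S\subseteq\sigma(u)}(-1)^{|S|}f(e_S)=0$.

If $v$ misses some $h\in\sigma(u)$, it misses all of ${\uparrow}h$. Then $e_S=e_{S\cup\{h\}}$, and the terms cancel in pairs.

Otherwise $v\supseteq u^\circ$, so $u_S\cap v\supseteq u^\circ\setminus S$. Then $e_S<2(R/8+D)+R/4<R$, and every term vanishes. This proves (5).

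**The product.** Divide $V$ into slabs according to $\lfloor4|u|/R\rfloor$. Nonzero entries join slabs whose indices differ by at most $8$. Take such a pair $U,W$, with the index of $U$ at least that of $W$. We apply the submatrix with columns $U$ and rows $W$. Its transpose is applied by transposing the steps below and reversing their order.

Identity (5) holds for all $u\in U$ and $v\in W$. For each $u\in U$ and nonempty $S\subseteq\sigma(u)$, add $(-1)^{|S|+1}x_u$ to an array entry $X(u_S,|u\setminus u_S|)$. Let $Z_U$ be the set of terminals used. We must compute
$$y_v=\sum_{z\in Z_U}\ \sum_{0\le j<R/4}X(z,j)\,f\big(j+\mathrm{dist}(z,v)\big),\qquad v\in W.$$

Partition $Z_U\times W$ by Lemma 3.9. In a rectangle $Z'\times W'$, discard every $z$ with $a(z)\ge2R$ and every $v$ with $b(v)\ge2R$, since they contribute zero. Add the arrays $X(z,\cdot)$, each shifted by $a(z)$, into one array of length $O(R)$. One FFT correlation with $f$ gives the output for every value of $b(v)$. The cost is $\tilde O(R|Z'|+|W'|)$.

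By A.5, each vertex occurs in $(\log L)^{O(D)}$ rectangles. Each terminal belongs to at most two sets $Z_U$, and each slab occurs in $O(1)$ pairs. The total cost is therefore
$$\big(R\cdot\tilde O(L/R)+L\big)(\log L)^{O(D)}=L(\log L)^{O(D)}.\qquad∎$$

### A.7 Proof of Lemma 4.2 and Theorem 4.1

Mark every hyperplane, so that (4) applies with $k=D$. Let $\beta=L^{-\varepsilon/3}\le1/2$. Output a block if its core is a single vertex. Otherwise suppose $|A|\ge|B|$, the other case being symmetric.

If some hyperplane has at least $\beta|A|$ row tokens on each side, apply (2). If not, choose $o$ by (F4) using the row tokens as weights, and apply (4). In that case $C^*=\{o\}$, and every other child has fewer than $\beta|A|$ rows.

A split multiplies $|A||B|$ by at most $1-\beta$. A peeling step multiplies it by at most $\beta$, except in the child that is output at once. So the depth is at most some $\tau=O(\beta^{-1}\log L)$, and each path has $O(1)$ peeling steps.

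We track the size $|A|+|B|$, the area $|A||B|$, and
$$\Phi=\sqrt{|A|\,|B|\,|C|}.$$

A split partitions both $A$ and $C$. It preserves total area and, by Cauchy–Schwarz, does not increase the total of $\Phi$. It raises the total size by $|B|\le\Phi$.

In a peeling step, let $A_j,B_j$ be the tokens located in $H_j$. Then $\sum_j|A_j|\le D|A|$ and $\sum_j|B_j|\le D|B|$. Each of the three totals therefore grows by a factor of at most $\lambda=2D+1$, using Cauchy–Schwarz again for $\Phi$.

Give each block the weight $\lambda^{-i}$, where $i$ is the number of peeling steps above it. At each depth, the weighted total of $\Phi$ is at most $L^{3/2}$. Hence the weighted total size at each depth is at most $2L+\tau L^{3/2}$. The weighted total area of the output blocks is at most $L^2$.

Removing the weights costs a factor $\lambda^{O(1)}=\tilde O(1)$. So all blocks together have size $\tilde O(\tau^2L^{3/2})=O(L^{3/2+\varepsilon})$, and the output blocks have total area $\tilde O(L^2)$. With (F4) and Lemma A.1, this proves Lemma 4.2.

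An output block has the form $[f(a_i+b_j)]$. If its sides are $s\le t$, cut it into $\lceil t/s\rceil$ squares, padding the last. This applies it in time $O(ts^{1-\delta})=O(t^\delta(st)^{1-\delta})$. By Hölder's inequality the total is
$$O\Big(\big(\textstyle\sum t\big)^\delta\big(\sum st\big)^{1-\delta}\Big)=\tilde O(L^{2-\delta/2+\varepsilon}).$$
For cordial $f$, take $\delta$ close to $1$, or apply Lemma 3.9 to $V\times V$. Rescaling $\varepsilon$ proves Theorem 4.1. ∎

### A.8 Proofs of the results from Section 5

**Corollary 5.1.** The control flow of both algorithms depends only on $G$ and the random choices. A run therefore produces a straight-line program for $\mathbf y^\top\mathbf M(G,f)\mathbf x$ in the variables $f(0),\dots,f(L-1)$. Reverse-mode differentiation (Baur & Strassen, 1983) gives all partial derivatives at a constant-factor overhead. The derivative with respect to $f(i)$ is $\sum_{\mathrm{dist}(u,v)=i}y_ux_v$. For all-ones vectors it counts the ordered pairs at distance $i$. ∎

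**Lemma 5.2.** Attach a path of length $(k+1)t$ to each vertex $z\in S$ of the hypercube. Adding a pendant vertex preserves unique medians, so the resulting graph is median.

Place the $z$-entry of the $i$th input vector at depth $(k+1)i$ on the path of $z$, for $1\le i\le t$, and put zeros elsewhere. Set $f((k+1)(t+1)+j)=g(j)$ for $0\le j\le k$, and $f=0$ otherwise.

Read the output at depth $(k+1)(t+1-i)$ on the path of $z$. Its distance to the $i'$th input on the path of $z'\ne z$ is
$$(k+1)(t+1-i+i')+\|z-z'\|_1 .$$
There $f$ equals $g(\|z-z'\|_1)$ if $i'=i$, and $0$ otherwise. Inputs on the path of $z$ itself are at distance less than $(k+1)t$ and contribute nothing. Adding the diagonal term, $g(0)$ times the $z$-entry of the $i$th vector, gives the $z$-entry of the $i$th product. ∎
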